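# A SHORT PROOF OF THE ERROR BOUNDS FOR DATA-WEIGHTED ENSEMBLE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sites that cannot pool their records can still share classifiers, which an aggregator may weight using public data. Xie, Plis, and Sarwate stated mean squared error bounds for this "feature method," with and without differential privacy. We prove these bounds, with explicit constants, by examining each training objective at the origin. We assume a nonnegative convex loss with gradients bounded in mean square, strongly convex regularizers, and a unique minimizer of the expected loss. The private bound holds for every privacy level $\epsilon$ outside an interval of length $\mathcal O(1/m)$, where $m$ is the local sample size. Examples show that neither nonnegativity nor the exclusion of this interval can simply be dropped. For smooth regularizers, a separate argument makes the additive constant in the bounds tend to zero with the regularization parameter.

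**Index Terms**— ensemble learning, differential privacy, objective perturbation, strong convexity

## 1. INTRODUCTION

When sensitive data are held at several institutions, each one can train a classifier and release only the result, possibly under differential privacy [1, 2]. The released classifiers must then be merged. Averaging with fixed weights has been analyzed without privacy under curvature and higher-moment conditions [3], recently also when the server has data of its own [4]. The *feature method* [5, 6] instead learns the weights by a second round of empirical risk minimization (ERM). The optimal weighted average of Izbicki and Shelton [7] is a closely related non-private estimator.

This note concerns the error bounds for the feature method in Theorem 1 of Xie, Plis, and Sarwate [6]. Their paper prints no proof. We recall a longer treatment in Xie's thesis [8] but were unable to consult it, and we know of no other proof. We can therefore compare our argument only with the standard stability approach, which bounds the distance from the learned weights to the optimal ones.

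That distance is not needed. The learned weights do at least as well as the zero vector, so they lie in a fixed ball *whatever the sites send*. The two training stages then decouple, and what remains is the second moment of one gradient per site. Both ingredients are old: comparison with zero is routine for support vector machines [9], and bounding a minimizer by a gradient underlies the sensitivity analysis in [2]. The resulting proof has three short steps and cites no outside result.

We then show how to make the additive constant in the bounds small, using the convexity method described by Hjort and Pollard [10]. This refinement is not needed for the theorem of [6].

## 2. PROBLEM MODEL AND DEFINITIONS

Site $i\in\{1,\dots,N\}$ holds a sample $D_i$ of size $m$, and the aggregator holds a public sample $D_0$ of size $m_0$. All points $(x,y)\in\mathbb R^d\times\{-1,+1\}$ are independent draws from one distribution. Let $L(f)=\mathbb E[\ell(f^\top x,y)]$, and let $\hat L_i(f)$ be the corresponding average over $D_i$. Given $\Lambda>0$ and a differentiable, $\lambda$-strongly convex regularizer $R_i$, site $i$ releases the minimizer $f_i$ of

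$$F_i(f)=\hat L_i(f)+\Lambda R_i(f)+\frac{b_i^\top f}{m}+\frac{\Delta}{2}\|f\|^2. \tag{1}$$

We write $a=\Lambda\lambda$ and $\nu=\mathbb E\|b_i\|^2/m^2$. Without privacy, $b_i=0$ and $\Delta=\nu=0$.

With privacy, the sites use objective perturbation [2, Algorithm 2], stated there for $\lambda=1$. Its parameter $c>0$ is a bound on the second derivative of the loss. With $\theta=2\log(1+c/(ma))$, it sets

$$(\epsilon',\Delta)=\begin{cases}(\epsilon-\theta,\ 0)&\text{if }\epsilon>\theta,\\[2pt] \left(\dfrac\epsilon2,\ \dfrac{c}{m(e^{\epsilon/4}-1)}-a\right)&\text{if }\epsilon\le\theta,\end{cases}$$

and draws $b_i$, independently of the data, with density proportional to $e^{-\epsilon'\|b\|/2}$. In both cases $0\le\Delta\le4c/(m\epsilon)$. The noise is centered, and its norm is Gamma distributed with shape $d$ and scale $2/\epsilon'$. Hence $\nu=4d(d+1)/(m\epsilon')^2$, and

$$\nu\le\frac{16d(d+1)}{m^2\epsilon^2}\qquad\text{whenever }\epsilon\notin(\theta,2\theta). \tag{2}$$

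In particular, (2) applies as soon as $m\epsilon\ge4c/a$.

## 3. AGGREGATION METHOD AND ERROR BOUNDS

Let $M_f$ be the matrix with rows $f_i^\top$. The feature method computes

$$\omega_{\mathsf{Feat}}=\operatorname*{argmin}_{\omega\in\mathbb R^N}\ \hat L_0(M_f^\top\omega)+\Lambda R_0(\omega),\qquad f_{\mathsf{Feat}}=M_f^\top\omega_{\mathsf{Feat}}. \tag{3}$$

There are two benchmarks: the minimizer $f^*$ of $L$, and a minimizer $f^*_{\rm span}=M_f^\top\omega^*$ of $L$ on $\operatorname{span}\{f_i\}$. The theorem in [6] displays the first and names the second in its text. We treat both.

Our assumptions are as follows.

- **(A1)** The loss is nonnegative and convex in its first argument.
- **(A2)** The regularizers $R_0,\dots,R_N$ are differentiable and $\lambda$-strongly convex.
- **(A3)** $\mathbb E\|\nabla_f\,\ell(f^\top x,y)\|^2\le C$ for every $f$. At a kink, $\nabla$ denotes a subgradient.
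- **(A4)** $L$ has a unique minimizer $f^*$.

Two of these conditions are implicit in [6]. Nonnegativity holds for every loss used there and is part of the definition of a loss in [2], while (A4) says that $f^*$ is well defined. The paper [6] also assumes that the regularizers are $\mu$-smooth and that $\mathbb E\|\nabla R_0(\omega^*)\|^2\le C'$. Theorem 1 needs neither.

Let $\gamma$ be an upper bound on all the $\|\nabla R_i(0)\|$. For the squared-norm regularizer chosen in [6], $\gamma=0$. Put

$$\ell_0=\max_y\ell(0,y),\qquad B=\frac{2\gamma}{\lambda}+\sqrt{\frac{2\ell_0}{a}},\qquad G=\sqrt C+\Lambda\gamma,\qquad r=\sup\{\|f\|:L(f)\le L(0)\}.$$

The radius $r$ is finite. Indeed, convexity gives $0\le\ell(f^\top x,y)\le\ell_0+\|f\|\,\|\nabla_f\ell(f^\top x,y)\|$, so the loss at each $f$ has a finite second moment. Thus $L$ is finite and convex, hence continuous. By (A4), $L-L(f^*)\ge\kappa$ on the unit sphere about $f^*$ for some $\kappa>0$. Convexity then gives $L(f)-L(f^*)\ge\kappa\|f-f^*\|$ outside that sphere, so all sublevel sets of $L$ are compact.

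Constants in $\mathcal O(\cdot)$ may depend on the loss, the distribution, and $d,c,\Lambda,\lambda,\mu,\gamma$. They have no further dependence on $N,m,m_0,\epsilon$.

**Theorem 1. (The bounds of Xie, Plis, and Sarwate)** *Assume (A1)–(A4), and let $h$ be $f^*$ or $f^*_{\rm span}$. For all $N,m,m_0\ge1$, with or without privacy,*

$$\mathbb E\|f_{\mathsf{Feat}}-h\|^2\le C_N+\frac{2B^2}{a^2}N\nu,\qquad C_N=2r^2+\frac{2B^2G^2}{a^2}N. \tag{4}$$

*In particular, without privacy,*

$$\mathbb E\|f_{\mathsf{Feat}}-h\|^2\le\mathcal O\Big(\frac N{mm_0}\Big)+\mathcal O\Big(\frac Nm\Big)+\mathcal O\Big(\frac N{m_0}\Big)+C_N, \tag{5}$$

*and under objective perturbation with $\epsilon\notin(\theta,2\theta)$,*

$$\mathbb E\|f_{\mathsf{Feat}}-h\|^2\le\mathcal O\Big(\frac N{m^2\epsilon^2}\Big)+\mathcal O\Big(\frac N{m_0m^2\epsilon^2}\Big)+\mathcal O\Big(\frac N{mm_0}\Big)+\mathcal O\Big(\frac Nm\Big)+\mathcal O\Big(\frac N{m_0}\Big)+2C_N. \tag{6}$$

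*Proof.* **The weights.** Compare $\omega=\omega_{\mathsf{Feat}}$ with $0$ in (3). Strong convexity and $\ell\ge0$ give

$$\frac\lambda2\|\omega\|^2-\gamma\|\omega\|\le R_0(\omega)-R_0(0)\le\frac{\hat L_0(0)}\Lambda\le\frac{\ell_0}\Lambda,$$

so $\|\omega_{\mathsf{Feat}}\|\le B$.

**The local classifiers.** The $a$-strongly convex function $F_i$ has subgradient $0$ at $f_i$ and subgradient

$$v_i=\nabla\hat L_i(0)+\Lambda\nabla R_i(0)+b_i/m$$

at the origin. Hence $a\|f_i\|^2\le-v_i^\top f_i$, so $\|f_i\|\le\|v_i\|/a$. Since $b_i$ is centered and independent of the data, (A3) and the triangle inequality in mean square give $\mathbb E\|v_i\|^2\le G^2+\nu$.

**The combination.** Both benchmarks satisfy $L(h)\le L(0)$, so $\|h\|\le r$. By Cauchy–Schwarz,

$$\|f_{\mathsf{Feat}}-h\|^2\le2r^2+2\|\omega_{\mathsf{Feat}}\|^2\sum_{i=1}^N\|f_i\|^2\le2r^2+\frac{2B^2}{a^2}\sum_{i=1}^N\|v_i\|^2. \tag{7}$$

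Taking expectations proves (4). Setting $\nu=0$ gives (5), and (2) gives (6). ∎

For $h=f^*$ we may replace $r$ by $\|f^*\|$, so uniqueness of $f^*$ is not needed in that case. If the sites have their own sample sizes and privacy levels, the same proof replaces $N\nu$ by $\sum_i\nu_i$.

For comparison, the stability approach applies strong convexity at $\omega^*$ and obtains

$$\|f_{\mathsf{Feat}}-f^*_{\rm span}\|\le\frac{\|M_f\|^2}{a}\|\nabla\hat L_0(f^*_{\rm span})\|+\frac{\|M_f\|}{\lambda}\|\nabla R_0(\omega^*)\|.$$

After squaring, one must handle fourth moments of the local classifiers, which (A3) does not control, and a product of dependent factors. The deterministic bound on the weights removes both obstacles.

The proof also shows that (5) and (6) do not by themselves imply small error. The constant $C_N$ is unspecified in [6], and it can absorb all the sampling terms. The next result supplies a constant that does express near-optimality. For $\mu$-smooth regularizers, write $L^*=L(f^*)$ and set

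$$\rho=\frac{\Lambda\mu}2\Big[\big(\|f^*\|+\tfrac\gamma\lambda\big)^2+\big(1+\tfrac\gamma\lambda\big)^2\Big],\qquad S=\{f:L(f)\le L^*+2\rho\}.$$

For fixed $\lambda,\mu,\gamma$, the compact set $S$ does not depend on $N$. It decreases to $\{f^*\}$ as $\Lambda\downarrow0$, so its diameter tends to zero.

**Theorem 2. (A small additive constant)** *Assume (A1)–(A4) and that the regularizers are $\mu$-smooth. For $h=f^*$ or $f^*_{\rm span}$, with or without privacy,*

$$\mathbb E\|f_{\mathsf{Feat}}-h\|^2\le(\operatorname{diam}S)^2+\mathcal O\Big(\frac Nm+\frac N{m_0}+N\nu\Big).$$

*Proof.* Subtract constants so that $\min R_i=0$. The minimizer of $R_i$ has norm at most $\gamma/\lambda$, so smoothness gives $\Lambda R_1(f^*)+\Lambda R_0(e_1)\le\rho$, where $e_1$ is the first coordinate vector. Put $\eta=\rho/5$, and let $\mathcal E$ be the event that

$$|\hat L_k-L|<\eta\ \text{ on }S\ \text{ for }k=0,1,\qquad W:=\frac\Delta2\|f^*\|^2+\frac{\|b_1\|^2}{2am^2}\le\eta.$$

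**The probability of $\mathcal E$.** Finite convex functions on $\mathbb R^d$ that converge to a finite convex function on a dense set converge to it uniformly on compact sets [11, Theorem 10.8]. Fix a dense sequence $p_1,p_2,\dots$. There is an $n$ such that every finite convex function within $1/n$ of $L$ at $p_1,\dots,p_n$ differs from $L$ by less than $\eta$ on $S$. Otherwise, one counterexample for each $n$ would contradict the quoted theorem.

Chebyshev's inequality at these $n$ points shows that the first condition in $\mathcal E$ fails with probability $\mathcal O(1/m+1/m_0)$. Markov's inequality, applied to the two terms of $W$, gives $\mathbb P(W>\eta)\le\Delta^2\|f^*\|^4/\eta^2+\nu/(a\eta)$. Since $\Delta^2=\mathcal O(\nu)$,

$$\mathbb P(\mathcal E^c)=\mathcal O(1/m+1/m_0+\nu). \tag{8}$$

**The error on $\mathcal E$.** For $k=0,1$,

$$\hat L_k(f)\le L^*+\rho+4\eta\quad\Longrightarrow\quad f\in S. \tag{9}$$

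If not, the segment from $f^*$ to $f$ contains a point where $L=L^*+2\rho$. At that point $\hat L_k>L^*+\rho+4\eta$, which exceeds the value of $\hat L_k$ at both endpoints and contradicts convexity.

Strong convexity gives $F_1(f_1)+\frac a2\|f_1-f^*\|^2\le F_1(f^*)$. Applying $b_1^\top u/m-\frac a2\|u\|^2\le\|b_1\|^2/(2am^2)$ with $u=f^*-f_1$, we obtain

$$\hat L_1(f_1)\le\hat L_1(f^*)+\Lambda R_1(f^*)+W\le L^*+\Lambda R_1(f^*)+2\eta.$$

By (9), $f_1\in S$. Since $L(h)\le L(f_1)$, also $h\in S$. Comparing $\omega_{\mathsf{Feat}}$ with $e_1$ in (3) now gives

$$\hat L_0(f_{\mathsf{Feat}})\le\hat L_0(f_1)+\Lambda R_0(e_1)\le\hat L_1(f_1)+2\eta+\Lambda R_0(e_1)\le L^*+\rho+4\eta.$$

So $f_{\mathsf{Feat}}\in S$, and $\|f_{\mathsf{Feat}}-h\|\le\operatorname{diam}S$ on $\mathcal E$.

**The error off $\mathcal E$.** We have $\|\mathbb Ev_i\|\le G$ and $\mathbb E\|v_i-\mathbb Ev_i\|^2\le C/m+\nu$. Therefore (7) yields

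$$\mathbb E\big[\|f_{\mathsf{Feat}}-h\|^2\mathbf 1_{\mathcal E^c}\big]\le2r^2\,\mathbb P(\mathcal E^c)+\frac{4B^2N}{a^2}\Big(G^2\,\mathbb P(\mathcal E^c)+\frac Cm+\nu\Big),$$

and (8) completes the proof. ∎

## 4. EXAMPLES

Theorem 1 makes explicit two restrictions that are not printed in [6]: the loss is nonnegative, and (6) excludes $\epsilon\in(\theta,2\theta)$. Deleting either one makes the statement false.

In both examples $d=1$, $\Lambda=1$, $R_i=\frac12\|\cdot\|^2$, and $\Delta=0$. The label is uniform and independent of $x\ge1$. The expected loss is $L(f)=\mathbb E\log(1+e^{-yfx})$, which is even and strictly convex. Thus $f^*=f^*_{\rm span}=0$, we may take $\omega^*=0$, and all four assumptions listed in [6] hold. The first-order conditions give

$$f_1=-\hat L_1'(f_1)-\frac{b_1}m,\qquad f_{\mathsf{Feat}}=-\hat L_0'(f_{\mathsf{Feat}})\sum_i f_i^2. \tag{10}$$

**A loss that is unbounded below.** Take $\ell(t,y)=\log(1+e^{-yt})-yt$, no privacy, and $\mathbb Ex^2<\infty=\mathbb Ex^4$. Then (A3) holds with $C=4\mathbb Ex^2$. With probability $2^{-m-m_0}$, independently of the features, all labels in $D_0$ and $D_1$ are $+1$. Since $-\partial_t\ell(t,1)>1$, on this event (10) gives $f_1\ge x_{1,1}/m$ and $f_{\mathsf{Feat}}\ge f_1^2$, where $x_{1,1}$ is the first feature in $D_1$. Hence $\mathbb Ef_{\mathsf{Feat}}^2=\infty$ for all sample sizes, and (5) fails.

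**A privacy level just above $\theta$.** Take the logistic loss and $x\equiv1$. Fix $N,m,m_0$ and let $\epsilon\downarrow\theta$, so that $\epsilon'\downarrow0$. Write $b_i=\beta_i/\epsilon'$, with random variables $\beta_i$ that do not depend on $\epsilon$. By (10), $|f_1|\ge|b_1|/m-1\to\infty$ almost surely. When all labels in $D_0$ are $+1$, (10) also gives

$$f_{\mathsf{Feat}}\,(1+e^{f_{\mathsf{Feat}}})=\sum_if_i^2,$$

so $f_{\mathsf{Feat}}\to\infty$. By Fatou's lemma, $\mathbb Ef_{\mathsf{Feat}}^2\to\infty$, while the right side of (6) stays bounded. Thus (6) cannot hold uniformly on $(\theta,2\theta)$. The bound (4), which involves $\epsilon'$, remains valid there.

## 5. CONCLUSION AND FUTURE WORK

Under (A1)–(A4), and for $\epsilon\notin(\theta,2\theta)$ in the private case, the bounds of [6] follow from a deterministic bound on the weights, a gradient bound at each site, and Cauchy–Schwarz. With smooth regularizers, the additive constant can be taken to vanish as $\Lambda\to0$, although the constants in the order terms depend on $\Lambda$. Neither theorem shows that learned weights outperform equal weights. Explaining the advantage seen in the experiments of [6] would require a bound that improves as sites are added.

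## 6. REFERENCES

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Theory of Cryptography*, 2006, pp. 265–284.

[2] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, "Differentially private empirical risk minimization," *Journal of Machine Learning Research*, vol. 12, pp. 1069–1109, 2011.

[3] Y. Zhang, M. J. Wainwright, and J. C. Duchi, "Communication-efficient algorithms for statistical optimization," in *Advances in Neural Information Processing Systems*, 2012, pp. 1502–1510.

[4] P. Tepavčević, D. Jakovetić, and M. Savić, "One-shot distributed learning via weighted averaging with server-side information," arXiv:2611.04700, 2026.

[5] A. D. Sarwate, S. M. Plis, J. A. Turner, M. R. Arbabshirani, and V. D. Calhoun, "Sharing privacy-sensitive access to neuroimaging and genetics data: a review and preliminary validation," *Frontiers in Neuroinformatics*, vol. 8, 2014.

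[6] L. Xie, S. Plis, and A. D. Sarwate, "Data-weighted ensemble learning for privacy-preserving distributed learning," in *Proc. IEEE ICASSP*, 2016.

[7] M. Izbicki and C. R. Shelton, "Distributed learning of non-convex linear models with one round of communication," in *Proc. ECML/PKDD*, 2019.

[8] L. Xie, *Comparison of Two Models in Differentially Private Distributed Learning*, M.S. thesis, Rutgers University, 2016 (cited from memory).

[9] I. Steinwart and A. Christmann, *Support Vector Machines*, Springer, 2008.

[10] N. L. Hjort and D. Pollard, "Asymptotics for minimisers of convex processes," preprint, 1993; arXiv:1107.3806.

[11] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
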